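# Sufficient Changes and Sparse Mixing for Disentangled Representation Learning: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantee for recovering $n$ latent variables from distribution changes uses $2n+1$ domains. The main theorem of Li et al. (2025) states that a sparse mixing procedure lowers this number, provided that the estimated model has as few edges as possible. We show that this theorem is false as stated, so it has no proof at full strength. It fails for two Gaussian sources, and for three sources it fails even when the mixing graph is recovered exactly. We then give a short proof of a corrected theorem. The correction adds one assumption: two specified sets of observations have as many parents as members, in both the true and the estimated model. We keep the original second-order assumption and the original conclusion. We drop the first-order assumption and edge minimality. The proof uses a change of variables, one mixed derivative, and a scalar linear differential equation.

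## 1 Introduction

Disentangled representation learning asks when latent variables $\mathbf z$ can be recovered from observations $\mathbf x=g(\mathbf z)$ with $g$ unknown. For nonlinear $g$, independence of the latent variables is not enough (Hyvärinen & Pajunen, 1999). One remedy is to observe several domains across which their distribution changes (Hyvärinen et al., 2019; Kong et al., 2022). Another is to restrict which latent variables affect which observations (Zheng et al., 2022). Appendix B discusses the closest results and the ideas that we borrow from them.

Li et al. (2025) propose to combine the two remedies. They select two groups of observations, $\mathbf x_k$ and $\mathbf x_a$, and consider the latent variables that affect the second group but not the first. Their Theorem 2 states that every estimated model with the fewest edges recovers these variables, from a number of domains that need not grow with $n$. The argument compares derivatives at three points and solves two linear systems in turn. This leads to our question:

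*Does the result have a short, direct proof?*

For the published statement the answer is **no**, because there are counterexamples. For a corrected statement the answer is **yes**. If a set of observations has as many parents as members, its likelihood ratio between two domains is that of its parents. Dividing two such ratios isolates the latent variables of interest, and one mixed derivative then separates them. This requires a hypothesis that Li et al. do not make, and the counterexamples show that some additional hypothesis is unavoidable.

## 2 Preliminaries

In each domain $u=0,1,2,\dots$, the data are generated by
$$
\mathbf z\sim p(\cdot\mid u),\qquad \mathbf x=g(\mathbf z).
$$
The latent space is a product of $n$ open intervals, such as $\mathbb R^n$. The map $g$ is a $C^2$ diffeomorphism onto an open set $\mathcal X\subseteq\mathbb R^n$ and does not depend on $u$. Throughout, we assume:

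- **A1 (Smooth and Positive Density).** Each $p(\cdot\mid u)$ is positive and $C^2$.
- **A2 (Conditional Independence).** $p(\mathbf z\mid u)=\prod_i p_i(z_i\mid u)$.

A *fit* is a model $(\hat g,\hat p)$ of the same kind, onto the same $\mathcal X$, that gives the same distribution of $\mathbf x$ in every domain. We put $\hat{\mathbf z}=\hat g^{-1}(\mathbf x)$. Thus $\mathbf z=h(\hat{\mathbf z})$ for the diffeomorphism $h=g^{-1}\circ\hat g$.

There is an *edge* from $z_i$ to $x_m$ when $\partial x_m/\partial z_i\not\equiv0$. A fit is *minimal* if no fit has fewer edges. Table 1 lists the remaining notation. Hats denote the corresponding objects of the fit.

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $\mathrm{Pa}(S)$ | Indices of the latent variables with an edge into $\mathbf x_S$ |
| $k,\ a$ | Two disjoint sets of observation indices |
| $K,\ A$ | $K=\mathrm{Pa}(k)$ and $A=\mathrm{Pa}(a)\setminus K$; Li et al. write $\mathbf z_a$ for $\mathbf z_A$ |
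| $r_{i,u}(t)$ | $\log p_i(t\mid u)-\log p_i(t\mid 0)$ |

**Definition 1 (Component-wise Identification).** A fit identifies $\mathbf z_A$ component-wise if every $z_i$ with $i\in A$ is an invertible function of a single coordinate of $\hat{\mathbf z}$.

**Definition 2 (Square Set).** A set $S$ of observation indices is square for $g$ if $|\mathrm{Pa}(S)|=|S|$.

The sets $\emptyset$ and $[n]=\{1,\dots,n\}$ are always square.

## 3 Identifiability from Sufficient Changes and Sparse Mixing

We first refute the published statements (**Proposition 1**). We then give corrected subspace and component-wise results (**Theorems 1 and 2**). Finally, we treat block-triangular, fully connected and arbitrary mixing graphs (**Corollaries 1 and 2**).

### 3.1 Non-identifiability under the Original Assumptions

Li et al. make two assumptions on the distribution changes. The Jacobian of $g$ cancels in their differences between domains, so the assumptions can be written as follows.

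- **A3 (First-order Sufficient Changes).** Whenever $g(\mathbf z)$ and $g(\tilde{\mathbf z})$ differ in $\mathbf x_k$ and agree elsewhere, the following vectors are linearly independent:
$$
\big(r'_{i,u}(z_i),\,-r'_{i,u}(\tilde z_i)\big)_{i\in K},\qquad u=1,\dots,|K|.
$$
- **A4 (Second-order Sufficient Changes).** Whenever $\mathbf z$ and $\tilde{\mathbf z}$ agree outside $A$ and give different values of $\mathbf x_a$, the following vectors are linearly independent:
$$
\big(r''_{i,u}(z_i),\,-r''_{i,u}(\tilde z_i),\,r'_{i,u}(z_i),\,-r'_{i,u}(\tilde z_i)\big)_{i\in A},\qquad u=1,\dots,2|A|.
$$

We call their Theorems 1 and 2 Claims 1 and 2.

**Claim 1.** Under A1–A3, a minimal fit satisfies $\partial\mathbf z_K/\partial\hat z_j\equiv0$ whenever $\partial\hat z_j/\partial\mathbf x_k\equiv0$ (the version in their main text), or whenever $j\notin\widehat{\mathrm{Pa}}(k)$ (the version in their appendix).

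**Claim 2.** Under A1–A4, a minimal fit identifies $\mathbf z_A$ component-wise.

**Proposition 1 (Counterexamples).** *Let $\mathbf z$ have distribution $N(0,I)$, $N(\mathbf 1,I)$ and $N(0,I/2)$ in domains $0$, $1$ and $2$, where $\mathbf 1$ is the all-ones vector. Take $k=\{1\}$, $a=\{2\}$, and $\mathbf x=G\mathbf z=\hat G\hat{\mathbf z}$, with either*
$$
\text{(i)}\quad G=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad \hat G=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix},
$$
*or*
$$
\text{(ii)}\quad G=\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix},\qquad \hat G=\begin{pmatrix}2&1&0\\0&2&1\\1&0&2\end{pmatrix}.
$$
*In both cases A1–A4 hold, and $\hat G$ gives a fit that is minimal among all fits, including nonlinear ones. It does not identify $\mathbf z_A$ component-wise, so Claim 2 is false. The models in (i) also refute both versions of Claim 1.*

*In (ii), both models satisfy A1–A4, and no fit identifies $\mathbf z_A$ for both of them.*

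**Intuition of the Theoretical Results.** The proof is in Appendix A.1. An orthogonal transformation preserves independence in all three domains, and some such transformations also preserve the number of edges. In (ii) the two models even have the same graph and the same latent distributions. Hence no other rule for selecting a fit can rescue Claim 2.

The linearity of the examples is inessential: replacing each $x_m$ by $\sinh x_m$ changes neither the edges nor the latent variables.

**Discussion of the Original Argument.** The published proof infers, from the independence of a latent variable and $\mathbf x_k$, that the derivative of $\log p(\mathbf x\mid u)$ in that variable stays constant when only $\mathbf x_k$ changes. See Equation (3) and Appendix A.1 of Li et al. This inference is invalid. In (i), $z_2$ is independent of $x_1$, yet
$$
\frac{\partial\log p(\mathbf x\mid0)}{\partial z_2}=-z_2=x_1-x_2 .
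$$

### 3.2 Subspace Identifiability with Square Sets

**Theorem 1 (Subspace Identification).** *Consider any fit. Let $S$ be square for $g$, and put $P=\mathrm{Pa}(S)$ and $\hat P=\widehat{\mathrm{Pa}}(S)$.*

1. *For every $j\notin\hat P$, we have $\partial\mathbf z_P/\partial\hat z_j\equiv0$.*
2. *If $S$ is also square for $\hat g$, then $\mathbf z_P=h_S(\hat{\mathbf z}_{\hat P})$ for a diffeomorphism $h_S$. Moreover, $\partial\hat z_j/\partial\mathbf x_S\equiv0$ implies $j\notin\hat P$.*

**Intuition of the Theoretical Results.** The proof, in Appendix A.2, is the chain rule. The parents of a square set cannot move without moving the set itself. So if $k$ is square for both models, both versions of Claim 1 hold, and no distribution change is needed.

### 3.3 Component-wise Identifiability with Square Sets

**Theorem 2 (Component-wise Identification).** *Assume A1, A2 and A4, and consider any fit satisfying:*

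- ***SQ (Square Sets).** The sets $k$ and $k\cup a$ are square for both $g$ and $\hat g$.*

*Then the fit identifies $\mathbf z_A$ component-wise. Only the $2|A|+1$ domains in A4 are used.*

**Intuition of the Theoretical Results.** The proof is in Appendix A.3. Subtracting the log-likelihood ratio of $\mathbf z_K$ from that of $\mathbf z_{K\cup A}$ shows that $\sum_{i\in A}r_{i,u}(z_i)$ is additive in the coordinates of $\hat{\mathbf z}$. Its mixed derivatives therefore vanish. If some $z_i$ depended on two estimated coordinates at a point, a linear dependence among the domains would persist along a short segment. The endpoints of that segment would violate A4.

**Discussion of Assumptions.** SQ says that, after reordering the latent variables, both Jacobians are block lower triangular with square diagonal blocks. The row groups are $k$, $a$ and the remaining observations. All blocks on and below the diagonal may be dense, and the two graphs need not agree.

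SQ cannot be dropped for either model, or replaced by equality of the graphs:

- In example (i), it holds for the true model only.
- In example (ii), the Cholesky factor of $GG^\top$ equals $G$ times an orthogonal matrix. It thus gives a fit for which both sets are square. By Proposition 1, this fit fails for at least one of the two possible true models.
- In example (ii), $G$ and $\hat G$ have the same graph.

We use A4 in its published two-point form. This is strictly weaker than the usual requirement that the vectors $(r'_{i,u}(z_i),r''_{i,u}(z_i))_{i\in A}$ be independent at every single point. For $A=\{i\}$, take densities proportional to $e^{-t^2/2}$, $e^{-t^2/2+t}$ and $e^{-t^2/2-t^4/4}$. Then $(r'_{i,1},r'_{i,2})=(1,-t^3)$, so A4 holds while the single-point requirement fails at $t=0$.

### 3.4 Block-triangular, Fully Connected and Arbitrary Mixing

**Corollary 1 (Identification of All Latent Variables).** *Let $\emptyset=S_0\subsetneq\dots\subsetneq S_q=[n]$ be square for $g$. Assume A1, A2, and A4 for each pair $(k,a)=(S_{t-1},S_t\setminus S_{t-1})$. A fit identifies all of $\mathbf z$ component-wise if and only if every $S_t$ is square for $\hat g$. The number of domains used is $2\max_t|S_t\setminus S_{t-1}|+1$.*

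The choice $q=1$ restricts neither graph and gives identification from $2n+1$ domains. This recovers Corollary 1 of Li et al., taken with A4. Their proof of that corollary invokes A4, although its statement lists A3.

For other graphs, the same proof determines which fits satisfy the conclusion of Claim 2.

**Corollary 2 (Exact Criterion).** *Assume A1, A2 and A4. Suppose that, for each $i\in A$, $\partial\mathbf x_a/\partial z_i\ne0$ on a dense set, as is the case for every real-analytic $g$. A fit identifies $\mathbf z_A$ component-wise if and only if, for $u=1,\dots,2|A|$, the function $\sum_{i\in A}r_{i,u}(z_i)$ is a sum of univariate functions of the coordinates of $\hat{\mathbf z}$.*

Both corollaries are proved in Appendix A.4.

## 4 Conclusion

Assumptions A1–A4 and edge minimality do not imply component-wise identifiability. Sparse mixing does reduce the number of domains when the true and estimated models share square sets, and the proof is then short. Our counterexamples rely on Gaussian symmetry. They leave open whether the original conclusion holds for generic models, and they do not bear on the experiments of Li et al.

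## Appendix A: Proof

### A.1 Counterexamples (Proposition 1)

**The assumptions hold.** A1 and A2 are clear. For every $i$,
$$
(r'_{i,1},r'_{i,2})(t)=(1,-t),\qquad (r''_{i,1},r''_{i,2})(t)=(0,-1).
$$
If $|K|=1$, the single vector in A3 is $(1,-1)\ne0$. If $K=\{1,2\}$, the two vectors are $(1,-1,1,-1)$ and $(-z_1,\tilde z_1,-z_2,\tilde z_2)$. Their dependence would force $\mathbf z_K=\tilde{\mathbf z}_K$, and hence equal values of $\mathbf x_k$. So A3 holds in both cases.

If $A=\{i\}$, the vectors in A4 are $(0,0,1,-1)$ and $(-1,1,-z_i,\tilde z_i)$. They are independent for every pair of points.

**Example (i).** Here $K=\{1\}$, $A=\{2\}$ and $\hat{\mathbf z}=(z_1+z_2,\,z_1-z_2)$. In each domain these two coordinates are jointly Gaussian and uncorrelated, so $\hat G$ gives a fit. It has three edges.

Any fit has at least two edges, since its Jacobian is invertible. With exactly two, $x_1$ and $x_2$ would be functions of different independent variables. But $\operatorname{Cov}(x_1,x_2\mid0)=1$. Hence our fit is minimal.

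We have $z_1=(\hat z_1+\hat z_2)/2$ and $z_2=(\hat z_1-\hat z_2)/2$. Therefore:

- $z_2$ is not a function of one estimated coordinate, which refutes Claim 2.
- Since $\hat z_1=x_2$, we have $\partial\hat z_1/\partial x_1\equiv0$, whereas $\partial z_1/\partial\hat z_1=1/2$. This refutes the main-text version of Claim 1.
- Take instead $k=\{2\}$, so that $K=\{1,2\}$. There is no edge from $\hat z_2$ to $x_2$, whereas $\partial z_1/\partial\hat z_2=1/2$. This refutes the appendix version.

**Example (ii).** Here $K=\{1,2\}$ and $A=\{3\}$. Direct multiplication gives
$$
\hat G=GQ,\qquad Q=\frac13\begin{pmatrix}2&-1&2\\2&2&-1\\-1&2&2\end{pmatrix},\qquad Q^\top Q=I,\qquad Q^\top\mathbf 1=\mathbf 1 .
$$
So $\hat{\mathbf z}=Q^\top\mathbf z$ has the same distribution as $\mathbf z$ in every domain. Thus $\hat G$ gives a fit with the same six edges, and it too satisfies A1–A4. However, $z_3=(-\hat z_1+2\hat z_2+2\hat z_3)/3$.

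To prove minimality, suppose that some fit, with latent variables $\mathbf w$, has at most five edges. In domain $0$, the observations have variances $5$ and pairwise covariances $2$. Some observation has exactly one parent. After relabeling, $x_1$ is a function of $w_1$ alone, and this function is strictly monotone because the Jacobian is invertible.

Both $x_2$ and $x_3$ are correlated with $x_1$, so both are children of $w_1$. This uses three edges. By invertibility, $w_2$ and $w_3$ then have one child each, and these children are distinct. Hence $x_2$ and $x_3$ are independent given $w_1$, or equivalently given $x_1$. But their Gaussian conditional covariance is $2-2\cdot2/5=6/5$, a contradiction.

Finally, suppose that one fit identified both $z_3$ and $\hat z_3$. If it used the same coordinate for both, they would be functions of each other. If it used different coordinates, they would be independent in every domain. Neither is possible, since in domain $0$ they are jointly Gaussian with correlation $2/3$. ∎

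### A.2 Subspace Identification (Theorem 1)

The rows of the Jacobian of $g$ indexed by $S$ are independent and vanish outside the columns $P$. Since $|P|=|S|$, the matrix $\partial\mathbf x_S/\partial\mathbf z_P$ is invertible everywhere. For $j\notin\hat P$,
$$
0=\frac{\partial\mathbf x_S}{\partial\hat z_j}=\frac{\partial\mathbf x_S}{\partial\mathbf z_P}\,\frac{\partial\mathbf z_P}{\partial\hat z_j},
$$
which proves part 1.

The latent spaces are products of intervals, so $\mathbf z_P$ is a $C^2$ function of $\hat{\mathbf z}_{\hat P}$. If $S$ is also square for $\hat g$, exchanging the two models gives its inverse. In that case, $(\partial\mathbf x_S/\partial\hat{\mathbf z}_{\hat P})(\partial\hat{\mathbf z}_{\hat P}/\partial\mathbf x_S)=I$ is a product of square matrices. The second factor therefore has no zero row, which proves the last assertion. ∎

### A.3 Component-wise Identification (Theorem 2)

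Put $d=|A|$ and $r_i=(r_{i,1},\dots,r_{i,2d})$, a function with values in $\mathbb R^{2d}$.

**Step 1: Isolate the block.** For $S=k$ and for $S=k\cup a$, Theorem 1 and the change-of-variables formula give
$$
\prod_{j\in\hat P}\hat p_j(\hat z_j\mid u)=|\det J_{h_S}|\prod_{m\in P}p_m(z_m\mid u).
$$
Dividing by the case $u=0$ and taking logarithms removes the determinant. Subtracting the resulting identity for $k$ from the one for $k\cup a$ leaves
$$
\sum_{m\in A}r_m(z_m)=\sum_{j\in\hat A}\hat r_j(\hat z_j).\tag{1}
$$
Also, for $i\in A$, column $i$ of the invertible matrix $\partial\mathbf x_{k\cup a}/\partial\mathbf z_{K\cup A}$ vanishes in the rows $k$. Hence, at every point,
$$
\partial\mathbf x_a/\partial z_i\ne0.\tag{2}
$$

**Step 2: Differentiate.** Fix $j\ne l$ in $[n]$. Applying $\partial^2/\partial\hat z_j\partial\hat z_l$ to (1) gives
$$
\sum_{m\in A}\big(\alpha_m\,r_m''(z_m)+\beta_m\,r_m'(z_m)\big)=0,\qquad
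\alpha_m=\frac{\partial z_m}{\partial\hat z_j}\frac{\partial z_m}{\partial\hat z_l},\quad
\beta_m=\frac{\partial^2z_m}{\partial\hat z_j\partial\hat z_l}.\tag{3}
$$
We regard $\alpha_m$ and $\beta_m$ as continuous functions of $\mathbf z$.

Suppose that $\alpha_i(\mathbf s)\ne0$ for some $i\in A$ and some point $\mathbf s$. Choose a nonzero $c\in\mathbb R^{2d}$ orthogonal to the $2d-1$ vectors
$$
r_m'(s_m)\quad(m\in A),\qquad r_m''(s_m)\quad(m\in A\setminus\{i\}),
$$
and put $\varphi(t)=c\cdot r_i'(s_i+t)$. Along the line $\mathbf s+te_i$, where $e_i$ is the $i$-th unit vector, the inner product of (3) with $c$ reads
$$
\alpha_i\varphi'+\beta_i\varphi=0,\qquad\text{with }\varphi(0)=0 .
$$
Since $\alpha_i\neq0$ near $\mathbf s$, this linear equation forces $\varphi=\varphi'=0$ for all small $t$.

Thus $c$ is orthogonal to $r_m'$ and $r_m''$, for every $m\in A$, at both $\mathbf s$ and $\mathbf s+te_i$. By (2), these points give different values of $\mathbf x_a$ for small $t\ne0$. So $c$ is a linear dependence among the vectors in A4, a contradiction. Hence $\alpha_i\equiv0$ for all $i\in A$ and all $j\ne l$.

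**Step 3: Conclude.** Fix $i\in A$. By Step 2 and the invertibility of the Jacobian of $h$, exactly one derivative $\partial z_i/\partial\hat z_j$ is nonzero at each point. The open sets $\{\partial z_i/\partial\hat z_j\ne0\}$, $j\in[n]$, are therefore disjoint and cover a connected space. One of them is the whole space, and $z_i$ is a strictly monotone function of that $\hat z_j$ alone. ∎

### A.4 Special Cases (Corollaries 1 and 2)

**Corollary 1.** If every $S_t$ is square for $\hat g$, apply Theorem 2 to each pair $(S_{t-1},S_t\setminus S_{t-1})$. The identified sets $\mathrm{Pa}(S_t)\setminus\mathrm{Pa}(S_{t-1})$ have sizes $|S_t\setminus S_{t-1}|$ and cover $[n]$.

Conversely, suppose that $z_i=h_i(\hat z_{\pi(i)})$ for all $i$. Since $h$ is a diffeomorphism, $\pi$ is a permutation and no $h_i'$ vanishes. The two graphs then agree up to $\pi$, so they have the same square sets. ∎

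**Corollary 2.** If $z_i=h_i(\hat z_{\pi(i)})$ for $i\in A$, substitution shows that the sum is additive. Conversely, additivity gives (3). The only other consequence of SQ used in Steps 2 and 3 is (2) at the chosen point $\mathbf s$. The set $\{\alpha_i\ne0\}$ is open, so if it is nonempty, the density hypothesis lets us choose such a point in it. Both steps then apply unchanged. ∎

## Appendix B: Related Works

### B.1 Nonlinear ICA with Auxiliary Variables

Cancelling the Jacobian between domains and taking a mixed derivative is the method of Hyvärinen et al. (2019). Kong et al. (2022) use it to identify $d$ changing variables from $2d+1$ domains when the other variables are invariant. Liang et al. (2023, Proposition 4.9) obtain the same count for interventions on a block. These are the closest precedents for Theorem 2, in which all variables may change and the mixing graph isolates the block. The proposal to use the graph for this purpose, and assumption A4, are due to Li et al. (2025).

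Reducing an additive functional equation to a linear differential equation in one unknown goes back to Abel; see Pereira & Pirio (2011). We use this idea in Step 2 to handle the two-point form of A4. The connectedness argument in Step 3 is standard.

### B.2 Sparse and Triangular Mixing

The rotational ambiguity of Gaussian sources is classical. Ng et al. (2023, Proposition 1) show, in one domain, that it can survive edge minimization when two column supports differ in at most one entry. Example (i) uses this mechanism, and the cyclic support of example (ii) also appears in their paper. Proposition 1 adds domains satisfying A3 and A4 and proves minimality among nonlinear fits.

For fully triangular mixing, Xi & Bloem-Reddy (2023) already obtain identifiability from one domain when the order is fixed. Theorem 2 is therefore mainly of interest for $|A|\ge2$. Montagna & Locatello (2026) recover an unknown triangular structure from three domains, under faithfulness and a different variability assumption. None of the results in this appendix is used as a step in our proofs.
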